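# AN ELEMENTARY EXISTENCE PROOF FOR EXTENDED GENERALIZED VECTOR VARIATIONAL-LIKE INEQUALITIES ON COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. Nous donnons une preuve courte et autonome du théorème d'existence d'Ansari sur un convexe compact, pour un opérateur semi-continu supérieurement à valeurs compactes. Deux exemples montrent que l'énoncé publié doit être corrigé.

ABSTRACT. We give a short, self-contained proof of Ansari's existence theorem for extended generalized vector variational-like inequalities on a compact convex set, for an upper semicontinuous operator with compact values. One parity count in $\mathbb N^n$ replaces Sperner's lemma, the KKM theorem and Fan's lemmas, and no fixed point theorem is used. The theorem as printed needs two corrections, which we justify by examples: local boundedness cannot replace compactness, and the chosen value of the operator must be allowed to depend on the test point. The second correction is unnecessary when the values are also convex and the operator space is locally convex.

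**1. Introduction.** Vector variational inequalities go back to Giannessi [10]. Ansari [2, Theorem 2.1] gave an existence theorem for a general multivalued form of them, with no monotonicity and no local convexity. His proof applies a lemma of Fan [8]. That lemma rests on the KKM theorem [12], which rests on Sperner's lemma. Later work on vector equilibrium problems, such as [3, 4], uses fixed point theorems of Fan–Browder type instead. The shortest route known to us is Browder's [5]: a finite subcover, a partition of unity, and Brouwer's theorem. However, Ansari's theorem contains Brouwer's (see (iii) below), so each of these routes leaves the main difficulty in a cited result. Here we give a short proof that uses only elementary general topology.

The setting is that of [2]. The spaces $X$ and $Y\neq\{0\}$ are real Hausdorff topological vector spaces. The space $L(X,Y)$ of continuous linear maps carries a topology for which the evaluation $\langle\cdot,\cdot\rangle:L(X,Y)\times X\to Y$ is continuous. We write $2^Z$ for the family of nonempty subsets of $Z$. The data are a nonempty convex set $K\subseteq X$, cones $C(x)\subseteq Y$ for $x\in K$, and maps
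$$T:K\to 2^{L(X,Y)},\qquad A:L(X,Y)\to L(X,Y),\qquad \eta:K\times K\to X.$$
A point $x_0\in K$ solves the *extended generalized vector variational-like inequality problem* (EGVVLIP) of [2] if
$$\forall x\in K\quad\exists w_0\in T(x_0):\qquad \langle Aw_0,\eta(x,x_0)\rangle\notin-\operatorname{int}C(x_0).\tag{1}$$

Read literally, Theorem 2.1 of [2] is false, for two reasons. We prove the full statement that the argument of [2] supports.

First, [2] assumes that $T$ is upper semicontinuous and "uniformly compact", and defines the latter as locally bounded. The proof there uses it as true compactness: if $y_\alpha\to y$ and $v_\alpha\in T(y_\alpha)$, then a subnet of $(v_\alpha)$ converges to a point of $T(y)$. This forces the values of $T$ to be compact, and compact values are what we assume. With local boundedness alone, (1) may have no solution (Example 2.1).

Second, the printed conclusion reverses the quantifiers of (1):
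$$\exists w_0\in T(x_0)\quad\forall x\in K:\qquad \langle Aw_0,\eta(x,x_0)\rangle\notin-\operatorname{int}C(x_0).\tag{2}$$
Such an $x_0$ is usually called a strong solution (compare [13]). Fan's lemma yields only (1), and (2) can fail on an interval (Example 2.2). We recover (2) in Theorem 2.2 when, in addition, $T$ has convex values and $L(X,Y)$ is locally convex.

The ingredients of our proof have earlier sources. The staircases below are simplices of the Freudenthal–Kuhn triangulation [14]. The moves between them are the variable dimension pivots of van der Laan and Talman [15], used with general labellings in [16] and on nonnegative integer points in [17]. These are the closest precedents. The degree count follows Freund and Todd [9], as presented in [18]. Infinite paths of shrinking simplices occur in Eaves [7]. Lemma 2.2 is a known form of the KKM theorem, and the reduction to a finite cover is Browder's.

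The simplification comes from counting in the whole of $\mathbb N^n$ and then projecting radially, so that distant staircases are automatically small. No triangulation has to be constructed or verified. The proof of Theorem 2.1 needs no boundary condition on the colours, induction on dimension, sequence of grids or partition of unity. For comparison, Petri and Voorneveld [19] also avoid triangulations. They reach Brouwer's theorem through three lemmas on neighbours, a replication argument, grid estimates and a limit, and Browder's argument would then still have to be added.

**Special cases.**

(i) Taking $Y=\mathbb R$, $C(x)=\mathbb R_+$ and $\eta(x,y)=x-y$ gives the scalar problem of Huang [11].

(ii) Taking $A$ to be the identity gives the problem of [1].

(iii) Make both choices, let $X=\mathbb R^d$, and put $T(y)=\{y-f(y)\}$ for a continuous $f:K\to K$. Then (1) with $x=f(x_0)$ reads $-\|x_0-f(x_0)\|^2\ge0$, so every solution is a fixed point of $f$.

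**2. Existence theory.** Let $\mathbb N=\{0,1,2,\dots\}$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Put $|z|=\sum_i|z_i|$ and $\Delta=\{t\in\mathbb R^n_+:|t|=1\}$. Open balls of $\Delta$ in this norm are written $B(t,r)$.

**Definition 2.1.** A map $F:K\to2^Z$ is *upper semicontinuous* if $\{y\in K:F(y)\subseteq N\}$ is open in $K$ for every open $N\subseteq Z$.

**Definition 2.2.** A *staircase* $(z;i_1,\dots,i_k)$ consists of a list of $k\geq0$ distinct indices from $\{1,\dots,n\}$, called its *directions*, and a vector $z\in\mathbb N^n$ with $z_i=0$ whenever $i$ is not a direction. Its *points* are
$$z^j=z+e_{i_1}+\dots+e_{i_j},\qquad 0\le j\le k.$$
Given a colouring of $\mathbb N^n$ with the colours $1,\dots,n$, a staircase is *good* if every direction is the colour of one of its points.

**Lemma 2.1.** *Every colouring of $\mathbb N^n$ with the colours $1,\dots,n$ has infinitely many good staircases.*

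*Proof.* Call a point of a good staircase *spare* if every direction is the colour of one of the other points. From a good staircase we allow the following move:

(a) if a point has a colour $i$ that is not a direction, pass to $(z;i_1,\dots,i_k,i)$.

When $k\ge1$, we also allow one move for each spare point $z^j$:

(b) if $j=0$, pass to $(z+e_{i_1};i_2,\dots,i_k,i_1)$;

(c) if $0<j<k$, interchange $i_j$ and $i_{j+1}$;

(d) if $j=k$ and $z_{i_k}>0$, pass to $(z-e_{i_k};i_k,i_1,\dots,i_{k-1})$;

(e) if $j=k$ and $z_{i_k}=0$, pass to $(z;i_1,\dots,i_{k-1})$.

Move (a) loses no point, and every other move loses only its spare point. Hence the results are good staircases, and different moves give different results. Each of (a), (b), (c), (d) creates one new point. That point is spare, and its move, of type (e), (d), (c), (b) respectively, leads back. After (e), the colour $i_k$ still occurs but is no longer a direction, so (a) leads back. The moves therefore define an undirected graph on the good staircases.

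The only staircase with $k=0$ is the origin. It is good and has exactly one move, namely (a). If $k\ge1$, the $k+1$ points carry all $k$ directions as colours, so there are two possibilities. Either one colour occurs twice, which gives two spare points and no move (a). Or one point has a colour that is not a direction, which gives one spare point and one move (a). Thus one vertex has degree $1$ and all the others have degree $2$. In a finite graph the sum of the degrees is even, so this graph is infinite. □

**Lemma 2.2.** *If open subsets $V_1,\dots,V_n$ of $\Delta$ cover $\Delta$, then there is $t\in\Delta$ such that $t\in V_i$ whenever $t_i>0$.*

*Proof.* By Lebesgue's number lemma, there is $\delta>0$ such that every ball of radius $\delta$ lies in some $V_i$. Give each nonzero $z\in\mathbb N^n$ a colour $i$ with $B(z/|z|,\delta)\subseteq V_i$, and colour the origin arbitrarily. By Lemma 2.1, some good staircase $(z;i_1,\dots,i_k)$ has $|z|>2n/\delta$. Put $t=z/|z|$. For $0\le j\le k$,
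$$\left|\frac{z^j}{|z^j|}-t\right|=\frac{|(z^j-z)-jt|}{|z|+j}\le\frac{2n}{|z|}<\delta.$$
If $t_i>0$, then $i$ is a direction, and hence the colour of some $z^j$. Therefore $t\in B(z^j/|z^j|,\delta)\subseteq V_i$. □

We can now prove the main theorem.

**Theorem 2.1.** *Suppose that $K\subseteq X$ is nonempty, compact and convex, and that*

1° *each $C(x)$ is a closed pointed convex cone with nonempty interior;*

2° *$T$ is upper semicontinuous and has compact values;*

3° *$A$ is continuous;*

4° *$\eta$ is continuous, each $\eta(\cdot,y)$ is affine, and $\eta(y,y)=0$ for all $y\in K$;*

5° *the map $W(x)=Y\setminus(-\operatorname{int}C(x))$ is upper semicontinuous, or merely has closed graph.*

*Then some $x_0\in K$ satisfies* (1).

*Proof.* An upper semicontinuous map with closed values in a regular space has closed graph, so $W$ has closed graph in both cases of 5°. By continuity, for each $x\in K$ the set
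$$G(x)=\{(y,w)\in K\times L(X,Y):\langle Aw,\eta(x,y)\rangle\in-\operatorname{int}C(y)\}$$
is open. The set $U(x)=\{y\in K:\{y\}\times T(y)\subseteq G(x)\}$ is then open in $K$. Indeed, if $y\in U(x)$, compactness of $T(y)$ gives open sets $O\ni y$ and $N\supseteq T(y)$ with $O\times N\subseteq G(x)$. So $U(x)$ contains the open neighbourhood $\{y'\in O:T(y')\subseteq N\}$ of $y$.

Suppose that (1) has no solution. Then the sets $U(x)$ cover $K$, and so do finitely many of them, say $U(x_1),\dots,U(x_n)$. Define the continuous map $p:\Delta\to K$ by $p(t)=\sum_it_ix_i$, and let $t$ be given by Lemma 2.2 for the sets $V_i=p^{-1}(U(x_i))$. Put $y=p(t)$ and take any $w\in T(y)$. Then $(y,w)\in G(x_i)$ whenever $t_i>0$. By 4° and the convexity of $\operatorname{int}C(y)$,
$$0=\langle Aw,\eta(y,y)\rangle=\sum_{i:\,t_i>0}t_i\langle Aw,\eta(x_i,y)\rangle\in-\operatorname{int}C(y).\tag{3}$$
A cone with $0$ in its interior is all of $Y$, and $Y$ is not pointed. This contradicts 1°. □

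The rest of the paper concerns the printed statement of [2]. In both examples $Y=\mathbb R$, $C(x)=\mathbb R_+$, $A$ is the identity, and $X$ is a Hilbert space identified with its dual, with the norm topology.

**Example 2.1.** *In 2°, local boundedness cannot replace compact values, even if the values are closed.* Let $X=\mathbb R\times\mathbb R\times\ell^2$. Identify $K=[0,1]\times\{0\}\times\{0\}$ with $[0,1]$, and put $\eta(x,y)=(x-y)(1,y,0)$. Let $\gamma:(0,1]\to\ell^2$ send $1/m$ to the $m$th unit vector and be affine on each interval $[1/(m+1),1/m]$. Define
$$v(s)=(-s/2,\,1,\,\gamma(s)),\qquad T(y)=\{v(y)\}\ \text{ for }y>0,\qquad T(0)=v((0,1]).$$
We have $1/\sqrt2\le\|\gamma(s)\|\le1$, and $\gamma(s)\to0$ weakly as $s\to0$. So $\gamma(s)$ has no cluster point in norm as $s\to0$, and $T(0)$ is closed and bounded. Since $v$ is continuous and $T(0)$ contains every value of $T$, the map $T$ is upper semicontinuous with bounded range. Now
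$$\langle v(s),\eta(x,y)\rangle=(x-y)(y-s/2).$$
For $y>0$, the choice $x=0$ gives $-y^2/2<0$. For $y=0$, the choice $x=1$ gives $-s/2<0$ for every $s\in(0,1]$. Hence (1) has no solution.

**Example 2.2.** *Assumptions 1°–5° do not imply* (2). Let $X=\mathbb R$, $K=[-1,1]$ and $\eta(x,y)=x-y$. Put $T(y)=\{\operatorname{sign}y\}$ for $y\ne0$, and $T(0)=\{-1,1\}$. Then 1°–5° hold, as do the assumptions printed in [2]. In (2), $w_0=1$ forces $x_0=-1$, and $w_0=-1$ forces $x_0=1$. In neither case is $w_0\in T(x_0)$.

Convex values remove this obstacle. The proof combines Lemma 2.2 with Cellina's construction of approximate selections [6].

**Theorem 2.2.** *Suppose, in addition to the assumptions of Theorem 2.1, that*

6° *$L(X,Y)$ is a locally convex space and $T$ has convex values.*

*Then some $x_0\in K$ satisfies* (2).

*Proof.* Otherwise the open sets $G(x)$ cover the graph of $T$. This graph is compact, by 2° and the compactness of $K$, so it lies in some $G=G(x_1)\cup\dots\cup G(x_n)$. Define $p$ as before. By 2° and 6°, for each $a\in\Delta$ there are $r_a>0$ and an open convex set $N_a$ such that
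$$T(p(t))\subseteq N_a\quad\text{and}\quad\{p(t)\}\times N_a\subseteq G\qquad\text{for all }t\in B(a,2r_a).$$
Cover $\Delta$ by finitely many balls $B(a,r_a)$, and choose $w_a\in T(p(a))$ for each centre $a$. Let $s(t)$ be the average of these $w_a$ with weights proportional to $\max(0,r_a-|t-a|)$. The map $s$ is continuous.

Given $t$, let $b$ have the largest radius among the centres of positive weight. Each such centre $a$ satisfies $|a-b|<r_a+r_b\le2r_b$, so $w_a\in N_b$. Hence $s(t)\in N_b$ and $(p(t),s(t))\in G$.

The open sets $V_i=\{t:(p(t),s(t))\in G(x_i)\}$ therefore cover $\Delta$. Take $t$ from Lemma 2.2. Then $y=p(t)$ and $w=s(t)$ satisfy (3), which is impossible. □

**Résumé substantiel en français.** Soit $K$ un convexe compact non vide. Sous les hypothèses 1°–5° du théorème 2.1, qui demandent notamment que $T$ soit semi-continue supérieurement à valeurs compactes, le problème (1) admet une solution. La preuve associe à toute coloration de $\mathbb N^n$ un graphe dont un sommet est de degré un et tous les autres de degré deux. Ce graphe est donc infini, et la projection radiale d'un sommet éloigné fournit le lemme de recouvrement nécessaire.

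Deux exemples montrent qu'il ne suffit pas de supposer $T$ localement bornée au lieu de supposer ses valeurs compactes, et que la conclusion plus forte (2) peut être fausse. Le théorème 2.2 établit (2) lorsque, de plus, $L(X,Y)$ est localement convexe et $T$ est à valeurs convexes.
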